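# Linear equations modulo 2 with four or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a system of $N$ linear equations modulo 2 in $n$ variables, with exactly $k$ variables in each equation and with repetitions allowed, the Max-E$k$-Lin-2 problem asks for the maximum number of simultaneously satisfiable equations minus $\frac N2$. We show that under the Gap Exponential Time Hypothesis (Gap-ETH) there is a constant $c>0$ such that, for every fixed $k\ge4$, no polynomial time algorithm approximates this quantity within a factor of $n^{ck}$. This holds even for $k$-partite systems, that is, for the norm of a $k$-linear form on $\ell_\infty^n$. The known inapproximability factor, due to Håstad and Venkatesh, is $2^{(\log n)^{1-\varepsilon}}$. Our proof is based on an entropy argument showing that a permutation of coordinates can be tested with an error that is polynomially small in the size of the test.

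For even $k\ge 4$ and general systems we find the exact threshold. A factor of $O\big((n/\log n)^{k/2}\big)$ can be achieved in randomized polynomial time, a factor of $o\big((n/\log n)^{k/2}\big)$ is impossible under Gap-ETH, and a factor of $n^{k/2-\varepsilon}$ is NP-hard. The case $k=3$ remains open.

## 1 Introduction

Let $\mathcal E$ be a system of $N$ linear equations modulo 2 in $n$ variables, each equation involving exactly $k$ distinct variables. Equations may be repeated. Associate with the equation $z_{i_1}+\dots+z_{i_k}=b$ the monomial $(-1)^bx_{i_1}\cdots x_{i_k}$, and let $f$ be the sum of these monomials. The Fourier transform of $f$ is supported on level $k$, and
$$\max_{x\in\{-1,1\}^n}f(x)=2\Big(\mathrm{MAXSAT}(\mathcal E)-\frac N2\Big).$$
We refer to the problem of approximating this number as Max-E$k$-Lin-2. The system is *$k$-partite* if the variables fall into $k$ classes and every equation contains one variable from each class. In that case $f$ is a $k$-linear form, and its maximum is its norm on $\ell_\infty$.

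When $k=2$, semidefinite programming gives an $O(\log n)$ approximation [5], and a constant factor approximation for bipartite systems [2]. For larger $k$ the known algorithms lose a power of $n$. Håstad and Venkatesh [11] obtained a factor of $O(\sqrt N)$. Khot and Naor [14] obtained $O(\sqrt{n/\log n})$ for $k=3$, noted that their method gives $O\big((n/\log n)^{k/2-1}\big)$ for every odd $k$, and asked what happens when $k\ge4$. Hsieh, Kothari, Pesenti and Trevisan [13] matched the cubic bound by rounding a semidefinite program, and singled out even degrees as an open question.

On the hardness side, [11] excludes a factor of $2^{(\log n)^{1-\varepsilon}}$ unless NP has quasi-polynomial time algorithms. To the best of our knowledge, the evidence that a fixed power of $n$ must be lost has so far come from random instances, through the connection with refutation that is discussed in [14].

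We prove that a polynomial loss is necessary for every $k\ge4$, under a standard worst-case assumption.

**Gap-ETH** [7, 15]. *There are constants $\rho,\varepsilon_0>0$ and $\Delta$ with the following property. Consider 3-CNF formulas on $m$ variables, each of which occurs at most $\Delta$ times. No randomized algorithm running in time $2^{\rho m}$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\varepsilon_0m$ clauses.*

Bounding the number of occurrences involves no loss of generality [18]. Our main result, Theorem 2.5, states that under Gap-ETH there is $c>0$ such that for every $k\ge4$, Max-E$k$-Lin-2 cannot be approximated within $n^{ck}$ in polynomial time, even on $k$-partite systems. Under this hypothesis, therefore, the exponent of Khot and Naor has the right order of magnitude for every odd $k\ge 5$.

For even $k\ge4$ and general systems, Theorem 4.1 shows that the threshold under Gap-ETH is $(n/\log n)^{k/2}$, up to a constant factor. It also shows that $n^{k/2-\varepsilon}$ and $N^{1/2-\varepsilon}$ are NP-hard. In particular, unless NP has randomized polynomial time algorithms, the bound for odd $k$ does not extend to even $k$.

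The obstacle to Theorem 2.5 is the one behind the sliding scale conjecture [4]. One needs a test with a bounded number of queries whose error is a fixed power of its size. Dinur, Harsha and Kindler [8] reach polynomially small error with $\mathrm{poly}\log\log n$ queries. The work closest to ours is that of Dinur [7]. She shows that under Gap-ETH, approximating Label Cover within $n^\alpha$ requires time $n^{C(\alpha)}$, where $C(\alpha)\to\infty$ as $\alpha\to0$. This does not exclude a polynomial time algorithm for any fixed $\alpha$. In her reduction, and in the birthday repetition of [1, 15], pointing to one variable out of $K$ costs $\log K$ bits but reduces the error by only a constant factor.

We remove this loss as follows. Cut an assignment into $t$ words of $K$ bits, where $K$ is a large constant. There are only polynomially many *multisets* of $t$ words, so the verifier can guess the multiset. What remains unknown is a permutation that puts the words in their places. We test for such a permutation using strings of length $t$ over an alphabet of size $K^{O(1)}$, and with error $K^{-\Omega(t)}$.

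Guessing the multiset is inspired by the lower bound of Cygan et al. [6] for subgraph isomorphism. Checking a computation by matching it against a table is the idea of lookup arguments such as [10]. The analysis of the test uses conditionally independent copies, as in [19], the Friedgut–Kalai–Naor theorem [9], and a form of the robust asymmetry of random graphs (compare [17]).

## 2 A hardness reduction for Max-E$k$-Lin-2

Let $d=2^s$ be a large constant, with $s$ divisible by 4. Write
$$\mathbb F=\mathbb F_d,\qquad K=d^{1/4},\qquad D=\tfrac12\sqrt d,\qquad \mathcal O=\mathbb F\times\mathbb F\times\{0,1\}^s .$$
For $\xi\in\{0,1\}^K$ and $r\in\mathbb F$ put $h_r(\xi)=\sum_j\xi_jr^{j-1}$. Two distinct strings have the same image under $h_r$ for at most a $d^{-3/4}$ fraction of $r\in\mathbb F$. We identify subsets of $[K]$ with their indicator strings.

For $\xi\in\{0,1\}^K$ and $J\subseteq[K]$ with $|J|\le s$, define $f_{\xi,J}:\mathbb F\to\mathcal O$ by
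$$f_{\xi,J}(r)=\big(h_r(\xi),\,h_r(J),\,\xi|_J\big),$$
where $\xi|_J$ is padded with zeros. Let $\mathcal F$ be the family of these functions, so that $|\mathcal F|\le4^K$.

We call the $d^4$ elements of $P=\mathbb F\times\mathcal O$ *points*, and we fix a set $\Lambda$ of $d$ *lines*. Suppose that we are given an incidence relation between points and lines, written $x\in a$. Let $f_1,\dots,f_t\in\mathcal F$ and $\mathcal D\subseteq\mathbb F^t$. Consider an **injection** $\Psi:\mathcal D\to\mathbb F^t$ and arbitrary maps $o:\mathcal D\to\mathcal O^t$ and $\Phi:\Lambda^t\to\Lambda^t$.

**The permutation test.** Choose $r\in\mathbb F^t$ uniformly, and reject if $r\notin\mathcal D$. Let $X_i=(r_i,o(r)_i)$. Independently for each $i$, choose a uniformly random line $A_i$ through $X_i$. Put $y=\Psi(r)$ and $B=\Phi(A)$. Accept if $(y_l,f_l(y_l))\in B_l$ for every $l\in[t]$.

Suppose that $\mathcal D=\mathbb F^t$ and $o(r)_i=f_{\pi(i)}(r_i)$ for a permutation $\pi$. Then the choices $y_{\pi(i)}=r_i$ and $B_{\pi(i)}=A_i$ are always accepted. The following converse is proved in Section 3.

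**Proposition 2.1.** *For every $\varepsilon>0$ there are $\delta\in(0,\varepsilon]$ and $d_0$ such that for $d\ge d_0$ there is an incidence relation, with exactly $D$ lines through each point, that has the following property for all $t$. If the permutation test accepts with probability at least $d^{-\delta t}$, then there is a map $\pi:[t]\to[t]$ with*
$$\Pr_{r\in\mathbb F^t}\Big(r\in\mathcal D\ \text{ and }\ o(r)_i=f_{\pi(i)}(r_i)\text{ for at least }(1-\varepsilon)t\text{ indices }i\Big)\ge d^{-\varepsilon t}.$$

What matters is that $\delta$ does not depend on $d$.

Let $\phi$ be a formula as in Gap-ETH, with $m$ sufficiently large in terms of $d$. Call $\phi$ *far* if every assignment violates at least $\varepsilon_0m$ clauses. Adding dummy variables, split the variables into $t=\lceil m/K\rceil$ blocks of size $K$. An assignment is then a vector $\xi=(\xi_1,\dots,\xi_t)$ of words. Put $\eta=\varepsilon_0/(4\Delta)$. Fix an explicit constant degree expander on the set of clauses, and consider walks on it that consist of $\ell=\lfloor\eta st/6\rfloor$ clauses.

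**Lemma 2.2.** *There is $c_0=c_0(\varepsilon_0,\Delta)>0$ such that the following holds for all large $d$. Let $\phi$ be far and fix an assignment $\xi$. With probability at least $1-d^{-c_0t}$ over a random walk, no set of at most $\eta t$ blocks meets all the clauses of the walk that $\xi$ violates.*

*Proof.* A fixed set of at most $\eta t$ blocks meets at most $\Delta K\eta t\le\varepsilon_0m/2$ clauses. The violated clauses that avoid it therefore form at least an $\varepsilon_0/(2\Delta)$ fraction of all the clauses. By the hitting property of expander walks [12], the walk misses them with probability $2^{-\Omega(\ell)}=d^{-\Omega(t)}$. Take a union bound over the at most $2^t$ sets of blocks. $\square$

Given a walk, call a block *overloaded* if more than $s$ of its variables occur in the walk. There are at most $3\ell/s\le\eta t/2$ overloaded blocks. Let $J_i=\emptyset$ if block $i$ is overloaded. Otherwise let $J_i\subseteq[K]$ be the set of its variables that occur in the walk. A string $u\in(\{0,1\}^s)^t$ assigns values to the variables in each $J_i$. We call $u$ *valid* if it satisfies every clause of the walk that avoids the overloaded blocks.

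A *challenge* $\omega$ consists of a walk and a multiset $f_1,\dots,f_t$ of elements of $\mathcal F$, listed in a fixed order. There are at most $(t+1)^{4^K}=d^{o(t)}$ multisets. Hence there are $d^{O(t)}$ challenges, with an implied constant that does not depend on $d$.

A *strategy* consists of:

- a map $\Theta:\mathbb F^t\to\mathbb F^t$, which does not depend on the challenge;
- for every challenge $\omega$, a set $\mathcal D_\omega\subseteq\mathbb F^t$, an injection $\Psi_\omega:\mathcal D_\omega\to\mathbb F^t$, and a valid string $u_\omega(r)$ for each $r\in\mathcal D_\omega$;
- for every challenge $\omega$, a map $\Phi_\omega:\Lambda^t\to\Lambda^t$.

The value of the strategy is the probability that the permutation test accepts, when $\omega$ is uniformly random and
$$o(r)_i=\big(\Theta(r)_i,\ h_{r_i}(J_i),\ u_\omega(r)_i\big).\tag{1}$$
Let $\mathrm{val}(\phi)$ be the largest value of a strategy. Fix $\varepsilon=\min\{\eta/26,\,c_0/3\}$, and take $\delta$ and the incidence relation from Proposition 2.1.

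**Lemma 2.3.** *If $\phi$ is satisfiable then $\mathrm{val}(\phi)\ge(t+1)^{-4^K}$. If $\phi$ is far and $d$ is large enough then $\mathrm{val}(\phi)\le2d^{-\delta t}$.*

*Proof.* Let $\xi$ be a satisfying assignment. Put $\Theta(r)_i=h_{r_i}(\xi_i)$ and $u_\omega(r)_i=\xi_i|_{J_i}$, so that $o(r)_i=f_{\xi_i,J_i}(r_i)$. With probability at least $(t+1)^{-4^K}$ the multiset in the challenge is $\{f_{\xi_i,J_i}\}_{i\le t}$. In that case the test can be passed with certainty.

Now let $\phi$ be far, and fix a strategy. For an assignment $\xi$, let $E_\xi$ be the set of $r\in\mathbb F^t$ such that $\Theta(r)_i=h_{r_i}(\xi_i)$ for at least $(1-\varepsilon)t$ indices $i$. Call $\xi$ *popular* if $E_\xi$ has density at least $d^{-\varepsilon t}$. Let $\mathcal L$ be a maximal set of popular assignments, any two of which differ in more than $8\varepsilon t$ blocks.

If $\xi,\xi'\in\mathcal L$ are distinct and $r\in E_\xi\cap E_{\xi'}$, then $h_{r_i}(\xi_i)=h_{r_i}(\xi_i')$ for at least $6\varepsilon t$ indices with $\xi_i\ne\xi_i'$. So $E_\xi\cap E_{\xi'}$ has density at most $2^td^{-4.5\varepsilon t}\le d^{-3\varepsilon t}$. By inclusion–exclusion, a union of $\lceil2d^{\varepsilon t}\rceil$ of these sets would have density greater than 1. Hence $|\mathcal L|\le3d^{\varepsilon t}$.

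Call a challenge *good* if the test accepts with probability at least $d^{-\delta t}$ on it. For a good challenge apply Proposition 2.1, and write $f_{\pi(i)}=f_{\xi_i,J_i'}$. We compare the three coordinates of (1) with those of $f_{\pi(i)}(r_i)$.

- The first coordinate shows that $\xi$ is popular.
- The second shows that $J_i'=J_i$ for all but $4\varepsilon t$ indices. Otherwise the event in Proposition 2.1 would force $3\varepsilon t$ hash collisions, and so would have probability at most $2^td^{-2.25\varepsilon t}<d^{-\varepsilon t}$.
- The third then shows that some valid string $u$ satisfies $u_i=\xi_i|_{J_i}$ for all but $5\varepsilon t$ indices.

By maximality, $\xi$ differs from some $\xi^*\in\mathcal L$ in at most $8\varepsilon t$ blocks. Thus there is a set of at most $(13\varepsilon+\eta/2)t\le\eta t$ blocks that meets every clause of the walk violated by $\xi^*$. The list $\mathcal L$ does not depend on the challenge. By Lemma 2.2, the fraction of good challenges is therefore at most $3d^{\varepsilon t}d^{-c_0t}\le d^{-\delta t}$. $\square$

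We next express $\mathrm{val}(\phi)$ by means of a 4-linear form. Three of its arguments encode the three parts of a strategy. The fourth enforces the injectivity of $\Psi_\omega$.

**Lemma 2.4.** *One can construct in time $d^{O(t)}$ a 4-linear form $T$ in $d^{O(t)}$ variables whose maximum over the discrete cube satisfies*
$$\mathrm{val}(\phi)\le\max T\le\sqrt{2\,\mathrm{val}(\phi)}.$$
*The implied constants do not depend on $d$.*

*Proof.* Number the lines through each point by $1,\dots,D$. Let $r,\theta,y$ range over $\mathbb F^t$, let $u$ range over $(\{0,1\}^s)^t$, $B$ over $\Lambda^t$, and $\iota$ over $[D]^t$. Define $A=A(\omega,r,\theta,u,\iota)$ by letting $A_i$ be line number $\iota_i$ through the point $(r_i,\theta_i,h_{r_i}(J_i),u_i)$. Let $\mathrm{acc}=1$ if $u$ is valid and $(y_l,f_l(y_l))\in B_l$ for all $l$, and let $\mathrm{acc}=0$ otherwise. For families of Euclidean unit vectors $w_r$, $p_{\omega,r}$, $q_{\omega,A}$ and $z_{\omega,y,\iota}$, put
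$$T=\mathbb E_{\omega,y,\iota}\sum_{r,\theta,u,B}\mathrm{acc}\cdot w_r(\theta)\,p_{\omega,r}(\theta,u,y)\,q_{\omega,A}(B)\,z_{\omega,y,\iota}(r,\theta,u,B).$$
The dimension of each vector is a power of 2. Replace each vector by the vector of Fourier coefficients of its own table of $\pm1$ variables. This turns $T$ into a 4-linear form on the discrete cube. By Parseval's identity the tables always give unit vectors, and the characters give all the standard basis vectors.

Given a strategy, let $w_r$, $p_{\omega,r}$ and $q_{\omega,A}$ be the basis vectors of its answers. If $y=\Psi_\omega(r)$, let $z_{\omega,y,\iota}$ be the basis vector of $(r,\Theta(r),u_\omega(r),\Phi_\omega(A))$. This is well defined because $\Psi_\omega$ is injective. Use arbitrary basis vectors in all remaining cases. Every term of $T$ is nonnegative, so $T$ is at least the value of the strategy.

Conversely, consider arbitrary unit vectors. Put
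$$\lambda(\omega,y)=1+\sum_{r,\theta,u}p_{\omega,r}(\theta,u,y)^2,\qquad \tilde p_\omega(r,\theta,u,y)=\frac{p_{\omega,r}(\theta,u,y)^2}{\lambda(\omega,y)} .$$
Then $\mathbb E_y\lambda(\omega,y)=2$. Apply the Cauchy–Schwarz inequality first to remove $z$, and then to separate $\lambda$. This gives
$$T^2\le2\,\mathbb E_{\omega,y,\iota}\sum_{r,\theta,u,B}\mathrm{acc}\cdot w_r(\theta)^2\,\tilde p_\omega(r,\theta,u,y)\,q_{\omega,A}(B)^2 .\tag{2}$$
Here $w_r^2$ and $q_{\omega,A}^2$ are probability vectors. Each $\tilde p_\omega$ is a fractional matching in the bipartite multigraph that has an edge labelled $(\theta,u)$ between every $r$ and every $y$, and so it is a convex combination of matchings. The expectation in (2) is multilinear in these objects. It is therefore maximized by point masses and matchings.

Point masses and matchings define a strategy, once the matching edges with $\theta\neq\Theta(r)$ or with $u$ invalid are discarded. The expectation in (2) is then the value of that strategy. $\square$

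We can now prove our main result.

**Theorem 2.5.** *Assume Gap-ETH. There is a constant $c>0$ such that for every fixed $k\ge4$, no randomized polynomial time algorithm approximates Max-E$k$-Lin-2 on $n$ variables within a factor of $n^{ck}$. This holds even for $k$-partite systems.*

*Proof.* Let $n_0\ge d^t$ be the number of variables of $T$. The coefficients of $T$ are bounded by $\max|T|\le\sqrt2$. Round them to multiples of $n_0^{-5}$, which changes $T$ by at most $1/n_0$ everywhere. By Lemmas 2.3 and 2.4, the maximum is at least $d^{-o(t)}$ if $\phi$ is satisfiable, and at most $3d^{-\delta t/2}$ if $\phi$ is far. For large $m$ the ratio of these bounds exceeds $d^{\delta t/3}$.

Multiply together $\lfloor k/4\rfloor\ge k/7$ copies of $T$ on disjoint variables and $k-4\lfloor k/4\rfloor$ new variables. After clearing denominators we obtain a $k$-partite system, which is constructed in time $d^{O(kt)}$. Since $\max T=\max|T|$, the maxima multiply, and the gap is at least $d^{\delta kt/21}$.

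The system has $n\le d^{Ct}$ variables, where $C$ and $\delta$ do not depend on $d$ or $k$. With $c=\delta/(22C)$, an $n^{ck}$ approximation therefore distinguishes satisfiable formulas from far ones.

If the approximation takes polynomial time, then the total running time is
$$d^{C't}=2^{O(C'sm/2^{s/4})},$$
where $C'$ depends on $k$ and on the algorithm, but not on $d$. For a large enough constant $s$ this is less than $2^{\rho m}$, contradicting Gap-ETH. The incidence relation has constant size and can be built into the reduction. $\square$

## 3 Analysis of the permutation test

This section proves Proposition 2.1. The incidence relation is chosen at random. For $f\in\mathcal F$ write $\Gamma(f)=\{(r,f(r)):r\in\mathbb F\}$.

**Lemma 3.1.** *For all large $d$ there is an incidence relation with the following properties.*

*(G1) Every point lies on exactly $D$ lines.*

*(G2) For every $f\in\mathcal F$, every line contains at most $2\sqrt d$ points of $\Gamma(f)$.*

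*(G3) Two distinct points lie on at most $s$ common lines.*

*(G4) Let $g$ be an injection without fixed points from a set of at most $d$ points into $P$. Let $g'$ be an injection from a set of lines into $\Lambda$. Then at most $d^{1.2}$ pairs $(x,a)$ satisfy both $x\in a$ and $g(x)\in g'(a)$.*

*Proof.* Declare each pair incident independently with probability $d^{-1/2}$. By the Chernoff bound, with probability $1-o(1)$ every point lies on at least $D$ lines. Property (G2) fails with probability at most $d\,4^Ke^{-\sqrt d/3}=o(1)$. Property (G3) fails with probability at most $d^8/s!=o(1)$.

Fix $g$ and $g'$. The map $(x,a)\mapsto(g(x),g'(a))$ is injective and has no fixed points. Its at most $d^2$ arcs therefore form paths and cycles, and can be split into three matchings. In each matching, the number of arcs both of whose ends are incidences is binomial with mean at most $d$. It exceeds $d^{1.2}/3$ with probability at most $2^{-d^{1.2}/3}$. There are only $e^{O(d\log d)}$ choices of $(g,g')$, so (G4) holds with probability $1-o(1)$.

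Finally, delete incidences until (G1) holds. This preserves the other three properties. $\square$

From now on entropies are taken to base $d$, and all implied constants are absolute. Thus a line or a field element has entropy at most 1, and a point has entropy at most 4. The next lemma treats a single coordinate.

**Lemma 3.2.** *Let $x,x'$ be random points, $a,b$ random lines, and $W$ a further random variable. Suppose that $x\in a$, $x'\in b$, and $x'\in\Gamma(f)$ for some $f\in\mathcal F$ determined by $W$. Suppose also that $\gamma\ge\frac{\log\log d}{\log d}$ and*
$$H(x\mid x',W)\le\gamma,\qquad H(a\mid W)\ge1-\gamma,\qquad H(x\mid a,b,W)\ge\tfrac12-\gamma .$$
*Then $\Pr(x\ne x')=O(\gamma)$.*

*Proof.* Every entropy below is conditioned on $W$, and we suppress this from the notation. The assumptions give
$$H(x,a)\ge\tfrac32-2\gamma.\tag{3}$$
By (G1) it follows that $H(x)\ge1-2\gamma$. Since $H(x')\le1$, we get $H(x'\mid x)\le3\gamma$.

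Let $(x_1,x_1')$ and $(x_2,x_2')$ be copies of $(x,x')$ that are conditionally independent given $(a,b,W)$. Put $\beta=\Pr(x_1=x_2)$. Specifying $x_1'$ first and using (G2), we see that $H(x_1\mid b)\le\frac12+O(\gamma)$. In the same way, after specifying whether $x_1=x_2$, we get $H(x_2\mid x_1,b)\le\frac{1-\beta}2+O(\gamma)$. By (G1) and (G3), $H(a\mid x_1,x_2)\le\frac\beta2+O(\gamma)$. Adding these three bounds,
$$H(a\mid b)+2H(x\mid a,b)=H(a,x_1,x_2\mid b)\le1+O(\gamma).$$
Hence $H(a\mid b)=O(\gamma)$, and $H(b\mid a)\le H(a\mid b)+1-H(a)=O(\gamma)$.

Given $W$, call a pair of values of $(x,x')$ *tight* if each of them has conditional probability at least $d^{-0.01}$ given the other. Define tight pairs of values of $(a,b)$ in the same way. By Markov's inequality, both pairs are tight with probability $1-O(\gamma)$. Let $E$ be the event that both are tight and $x\ne x'$.

Fix $W$. The tight pairs with $x\ne x'$ form a bipartite graph of maximum degree at most $d^{0.01}$. By König's theorem this graph is a union of at most $d^{0.01}$ matchings, each of size at most $|\Gamma(f)|=d$. The tight pairs $(a,b)$ are likewise a union of at most $d^{0.01}$ matchings. By (G4), on the event $E$ the pair $(x,a)$ lies in a set of size at most $d^{1.22}$.

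Outside $E$ we can specify $x'$, then $x$, and then $a$. Therefore
$$H(x,a)\le1.22\Pr(E)+1.5\big(1-\Pr(E)\big)+O(\gamma).$$
Together with (3) this gives $\Pr(E)=O(\gamma)$. $\square$

*Proof of Proposition 2.1.* Put $\kappa=\delta+\frac{\log\log d}{\log d}$, which we may take to be as small as we wish. Write $\alpha\lesssim\beta$ for $\alpha\le\beta+O(\kappa t)$, and $\alpha\approx\beta$ if both $\alpha\lesssim\beta$ and $\beta\lesssim\alpha$.

Condition $r,X,y,A,B$ on the event that the test accepts. Each of $r$, $X$ and $y$ determines the other two. Every value of $r$ now has probability at most $d^{\delta t-t}$, and every value of $(r,A)$ has probability at most $d^{\delta t-t}D^{-t}$. Hence, for every $V\subseteq[t]$,
$$H(r)\approx t,\qquad H(y_V)\approx|V|,\qquad H(r,A)\gtrsim\tfrac32t.\tag{4}$$
Since $B$ is a function of $A$, property (G2) gives $H(y_V\mid A)\lesssim|V|/2$. On the other hand $H(y\mid A)\ge H(r,A)-t\gtrsim t/2$. Using the upper bound also for $V^c$ and for $[t]$, we obtain
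$$H(y_V\mid A)\approx\tfrac12|V|,\qquad H(A)\approx t.\tag{5}$$

For a random set $U\subseteq[t]$, the notation $X_U$ records both $U$ and the points $(X_i)_{i\in U}$. Note that $H(U)\le t\log_d2\lesssim0$. Since $r$ is determined by $X_U$ and $t-|U|$ further field elements,
$$H(X_U)\gtrsim\mathbb E|U|.\tag{6}$$

**Step 1: a set of coordinates of $y$ determines a set of coordinates of $X$.** Fix $V\subseteq[t]$. Let $X'$ be a copy of $X$ that is conditionally independent of $X$ given $(A,y_V)$, and let $U=\{i:X_i=X_i'\}$. By (4) and (5),
$$H(A,X,X'\mid y_V)=2H(A,X\mid y_V)-H(A\mid y_V)\gtrsim2\big(\tfrac32t-|V|\big)-\big(t-\tfrac12|V|\big)=2t-\tfrac32|V| .$$
We now bound the same entropy from above by the chain rule. We have
$$H(X\mid y_V)\le t-|V|,\qquad H(X'\mid X,y_V)\lesssim t-|V|-H(X_U\mid y_V),\qquad H(A\mid X,X')\lesssim\tfrac12\mathbb E|U| .$$
The second bound holds because $X_U=X'_U$, and the third follows from (G1) and (G3). Comparing the two estimates gives
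$$0\le H(X_U\mid y_V)\lesssim\tfrac12\big(\mathbb E|U|-|V|\big).$$
By (6) we also have $H(X_U\mid y_V)\gtrsim\mathbb E|U|-|V|$. Writing $U=U(V)$, we conclude that
$$\mathbb E|U(V)|\approx|V|,\qquad H(X_{U(V)}\mid y_V)\lesssim0.\tag{7}$$
The case $V=\emptyset$ says the following.

$(*)$ *Two copies of $X$ that are conditionally independent given $A$ agree in $O(\kappa t)$ coordinates in expectation.*

The statements in (7) involve only the joint law of $r$ and $U(V)$. We may therefore realize the whole family $\mathbf U=(U(V))_{V\subseteq[t]}$ on one probability space, so that it is conditionally independent of $A$ given $r$.

By (6) and (7), $\mathbb E|U(V)\cup U(V')|\lesssim H(y_{V\cup V'})\le|V\cup V'|$. Consequently
$$\mathbb E|U(V')\setminus U(V)|\lesssim|V'\setminus V|\qquad\text{for all }V,V'\subseteq[t].\tag{8}$$
Next, for $S=U(V)\cap U(V^c)$ we have
$$H(X_S)\le I(y_V;y_{V^c})+H(X_S\mid y_V)+H(X_S\mid y_{V^c})\lesssim0 .$$
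So (6) gives
$$\mathbb E|U(V)\cap U(V^c)|\lesssim0.\tag{9}$$

**Step 2: the sets can be chosen almost independently of $r$.** Let $(r^j,\mathbf U^j)$, $j=1,2,3$, be copies of $(r,\mathbf U)$ that are conditionally independent given $A$. Fix $V$, and put
$$Y=(y_V^1,y_V^2,y_V^3),\qquad \Xi=\big(X^j_{U^j(V)}\big)_{j=1,2,3}.$$
The three copies share the same $B$, so $H(Y)\le H(B_V)+H(Y\mid B_V)\lesssim\frac52|V|$ by (G2). By (5), $H(Y\mid A)\approx\frac32|V|$. Using (7), we get
$$I(\Xi;A)\lesssim I(Y;A)\lesssim|V| .$$

Let $m_i$ be the number of indices $j$ with $i\in U^j(V)$. One known point of $A_i$ leaves $D$ possibilities for $A_i$, and two distinct known points leave at most $s$. By $(*)$ and (5), therefore,
$$I(\Xi;A)\gtrsim\mathbb E\sum_i\min\{m_i/2,\,1\}.$$
On the other hand, $\mathbb E\sum_im_i/3\approx|V|$. The difference $\min\{m/2,1\}-m/3$ vanishes for $m\in\{0,3\}$ and is at least $\frac16$ for $m\in\{1,2\}$. It follows that
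$$\mathbb E|U^1(V)\,\triangle\,U^2(V)|\lesssim0.\tag{10}$$
Moreover, $H(A,r^1,r^2)\approx2t$ by (5), and $H(A\mid r^1,r^2)\lesssim0$ by $(*)$ and (G3). Hence $I(r^1;r^2)\lesssim0$.

Put $Z=(r^2,\mathbf U^2)$ and $U^*(V)=U^2(V)$, and drop the superscript from the first copy. Resample $A$ from its conditional law given $r$, independently of $Z$, and again put $B=\Phi(A)$. Then $(r,A)$ has its original law. The sets $U^*(V)$ are functions of $Z$. They satisfy $\mathbb E|U^*(V)|\approx|V|$, as well as (8) and (9). Using (7) and (10), we have
$$I(r,A;Z)\lesssim0,\qquad H(X_{U^*(V)}\mid y_V,Z)\lesssim0\quad\text{for every }V.\tag{11}$$

**Step 3: the map $V\mapsto U^*(V)$ is induced by a map of coordinates.** Given $Z$, define $F_i(V)=1$ if $i\in U^*(V)$, and $F_i(V)=-1$ otherwise. In this step probabilities are taken over $Z$, a uniform $i\in[t]$, and a uniform $V\subseteq[t]$, all independent.

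We have $\Pr(F_i(V)=1)=\frac12\pm O(\kappa)$. Together with (9) this gives $\Pr(F_i(V)=F_i(V^c))=O(\kappa)$. The last probability is the expected Fourier weight of $F_i$ on the even levels, so $\mathbb E\widehat F_i(\emptyset)^2=O(\kappa)$.

Obtain $V'$ from $V$ by changing the membership of each element independently with probability $\frac14$. By (8), $\Pr(F_i(V)\ne F_i(V'))\le\frac14+O(\kappa)$. Equivalently,
$$\mathbb E\sum_S2^{-|S|}\widehat F_i(S)^2\ge\tfrac12-O(\kappa).$$
These two estimates show that the expected Fourier weight of $F_i$ outside level 1 is $O(\kappa)$.

The Friedgut–Kalai–Naor theorem [9] states that a $\pm1$-valued function with Fourier weight $\beta$ outside level 1 agrees with a coordinate, or with the negative of a coordinate, on all but an $O(\beta)$ fraction of the cube. Let $\chi_l(V)=1$ if $l\in V$, and $\chi_l(V)=-1$ otherwise. We obtain a map $\pi:[t]\to[t]$ and signs $\sigma_i$, all determined by $Z$, such that
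$$\Pr\big(F_i(V)\ne\sigma_i\chi_{\pi(i)}(V)\big)=O(\kappa).\tag{12}$$

Let $\nu=\sqrt\kappa\le\frac14$. Obtain $V_0\subseteq V$ by keeping each element with probability $2\nu$, so that $V_0$ is a random set of density $\nu$. By (8) and (12),
$$\Pr\big(i\in U^*(V_0),\ \sigma_i\chi_{\pi(i)}(V)=-1\big)=O(\kappa).$$
Given $Z$, $i$ and $V_0$ with $\pi(i)\notin V_0$, each value of $\chi_{\pi(i)}(V)$ has probability at least $\frac13$. Hence $\Pr\big(i\in U^*(V_0),\ \pi(i)\notin V_0\big)=O(\kappa)$.

We also know that $\Pr(i\in U^*(V_0))\ge\nu-O(\kappa)$, while $\Pr(\pi(i)\in V_0)=\nu$. Therefore $\mathbb E|\pi^{-1}(V_0)\setminus U^*(V_0)|\lesssim0$, and (11) gives
$$H\big(X_{\pi^{-1}(V_0)}\mid y_{V_0},V_0,Z\big)\lesssim0.\tag{13}$$

**Step 4: passing to a single coordinate.** Let $Z'=(Z,V_0,y_{V_0},X_{\pi^{-1}(V_0)})$. The set $V_0$ is independent of $(r,A,Z)$, and $\mathbb E|V_0|=\mathbb E|\pi^{-1}(V_0)|=\nu t$. So (11) implies that
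$$I(r,A;Z')=O(\nu t).\tag{14}$$
For $S\subseteq[t]$ put $\psi_l(S)=H\big(X_{\pi^{-1}(l)}\mid y_l,y_S,X_{\pi^{-1}(S)},Z\big)$. By the chain rule, the left side of (13) is at least
$$\mathbb E\sum_{l\in V_0}\psi_l(V_0\setminus\{l\})=\nu\sum_l\mathbb E\,\psi_l(V_0\setminus\{l\})\ge\nu\sum_lH\big(X_{\pi^{-1}(l)}\mid y_l,Z'\big).$$
The last sum is therefore $O(\nu t)$. Combining this with (4) and (14), we get
$$t-O(\nu t)\le H(X\mid Z')\le\mathbb E|\pi([t])|+O(\nu t).$$
Thus, if we choose one index from each nonempty fiber of $\pi$, only $O(\nu t)$ indices are left over in expectation. Each of these has entropy at most 4. This gives the first of the following three bounds, and the other two follow from (5), (14) and subadditivity:
$$\sum_iH(X_i\mid y_{\pi(i)},Z')=O(\nu t),\qquad\sum_iH(A_i\mid Z')\ge t-O(\nu t),\qquad\sum_iH(X_i\mid A,Z')\ge\tfrac t2-O(\nu t).$$

Choose $i\in[t]$ uniformly and let $l=\pi(i)$. Apply Lemma 3.2 with
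$$W=(i,Z'),\qquad x=X_i,\qquad x'=(y_l,f_l(y_l)),\qquad a=A_i,\qquad b=B_l,\qquad\gamma=O(\nu).$$
Its third assumption holds because $a$ and $b$ are functions of $(A,W)$. We conclude that $x=x'$, and hence $o(r)_i=f_{\pi(i)}(r_i)$, with probability $1-O(\nu)$.

Let $E$ be the set of pairs $(r,Z)$ for which this equality holds for at least $(1-\varepsilon)t$ indices. If $\kappa$ is small enough in terms of $\varepsilon$, then $\Pr(E)\ge\frac12$ by Markov's inequality. Let $\beta$ be the probability of $E$ when $r$ and $Z$ are drawn independently from their marginals. The data processing inequality gives
$$\tfrac12\log_d(1/\beta)-\log_d2\le I(r;Z)\lesssim0 .$$
So for some fixed value of $Z$, and hence a fixed $\pi$, the event $E$ has probability at least $d^{-O(\kappa t)}$ over $r$. Returning from the conditioned law of $r$ to the uniform law costs a factor of at most $d^{\delta t}$. For small enough $\kappa$ the resulting probability is at least $d^{-\varepsilon t}$, as required. $\square$

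## 4 The case of even $k$

When $k$ is even and the system is not $k$-partite, the maximum of $f$ can be far smaller than that of $|f|$. We exploit this through a robust version of the fact that it is hard to decide whether a quartic form takes a positive value [16]. In this section the implied constants may depend on $k$.

**Theorem 4.1.** *Let $k\ge4$ be a fixed even integer.*

1. *There is a randomized polynomial time algorithm that approximates Max-E$k$-Lin-2 within a factor of $O\big((n/\log n)^{k/2}\big)$.*
2. *Under Gap-ETH, no such algorithm achieves a factor of $o\big((n/\log n)^{k/2}\big)$.*
3. *For every $\varepsilon>0$ it is NP-hard to achieve a factor of $n^{k/2-\varepsilon}$, or a factor of $N^{1/2-\varepsilon}$.*

*Proof.* For $x\in\{-1,1\}^L$ with mean $u$, put $G_e(x)=L^{-e}\sum x_{i_1}\cdots x_{i_e}$, where the sum is over ordered $e$-tuples of distinct indices. Then
$$G_{e+1}=uG_e-e(L-e+1)L^{-2}G_{e-1}.$$
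By induction, for $e\le k\le L$,
$$G_e=u^e+\sum_{1\le j\le e/2}O(L^{-j})\,u^{e-2j}.\tag{15}$$

*The algorithm.* Let $x^*$ maximize $f$. Among $n$ independent uniform assignments, let $\hat x$ be the first one that maximizes $\langle x,x^*\rangle$. The vector $z=(\hat x_ix_i^*)_{i\le n}$ has exchangeable coordinates, so $\mathbb Ef(\hat x)=f(x^*)\,\mathbb E[z_1\cdots z_k]$.

By the usual lower bound on binomial tails, the mean $u$ of $z$ is $\Omega(\sqrt{\log n/n})$ with probability at least $\frac12$. By (15), $G_k(z)\ge u^k/2-O(n^{-k/2})$. Hence, for large $n$,
$$\mathbb E[z_1\cdots z_k]\ge\mathbb EG_k(z)\ge\alpha,\qquad\text{where }\alpha=\Omega\big((\log n/n)^{k/2}\big).$$
Since $f(\hat x)\le f(x^*)$, we have $f(\hat x)\ge\frac\alpha2f(x^*)$ with probability at least $\frac\alpha2$. Returning the best of $n^{k+1}$ random assignments therefore proves part 1.

*The lower bounds.* For a graph on $[m]$ of maximum degree at most $\Delta'$, put
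$$Q(u)=-\frac2{\Delta'm}\sum_{\text{edges }ij}u_iu_j .$$
By [3, 18] there are constants $\Delta'$ and $\tau>0$, with $\tau$ rational, for which the following problem is NP-hard. Given such a graph and a rational $\gamma\in[-1,1]$ with denominator $O(m)$, decide whether the maximum of $Q$ over $\{-1,1\}^m$ is at least $\gamma+\tau$ or at most $\gamma-\tau$. The reduction from gap 3-SAT has linear size, so under Gap-ETH this problem requires time $2^{\Omega(m)}$.

For $u\in\mathbb R^m$ write $M_j=\frac1m\sum_iu_i^j$, and define a form of degree $k$ by
$$g(u)=M_2^{k/2-1}\big(Q(u)-\gamma M_2\big)-\Big(\frac2\tau+\frac\tau2\Big)\big(M_k-M_2^{k/2}\big).$$
In the first case $g\ge\tau$ at some point of $\{-1,1\}^m$. In the second case we claim that
$$g(u)\le-\tfrac\tau2M_k\qquad\text{for all }u\in\mathbb R^m.\tag{16}$$
By homogeneity we may assume that $M_2=1$. Then
$$\Pi:=M_k-1\ge M_4-1=\frac1m\sum_i(u_i^2-1)^2\ge\frac1m\sum_i(|u_i|-1)^2 .$$
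The adjacency matrix has norm at most $\Delta'$. Comparing $u$ with its vector of signs therefore gives
$$Q(u)-\gamma\le-\tau+2\sqrt\Pi\le-\frac\tau2+\frac2\tau\Pi ,$$
and (16) follows.

Now take $n=mL$ Boolean variables, arranged in $m$ blocks of size $L$, and let $u_i$ be the mean of block $i$. In every monomial of $g$, replace each factor $u_i^e$ by $G_e$ of block $i$. The resulting function $f$ is supported on level $k$.

Consider one monomial, and let $\mu$ be the largest $|u_i|$ that occurs in it. By (15) and Young's inequality, for every $\zeta>0$ the replacement changes the monomial by at most $\zeta\mu^k+O_\zeta(L^{-k/2})$. The absolute values of the coefficients of $g$ sum to $O(1)$, and those of the monomials containing a given variable sum to $O(1/m)$. Taking $\zeta$ to be a small constant, we get
$$|f(x)-g(u)|\le\tfrac\tau2M_k+O(L^{-k/2}).$$
Thus for large $L$ we have $\max f\ge\tau/4$ in the first case, and $\max f=O(L^{-k/2})$ in the second. Clearing denominators gives a system with $N\le m^{O(1)}L^k$ equations and a gap of $\Omega(L^{k/2})$.

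Taking $L$ to be a large power of $m$ proves part 3. For part 2, suppose that an algorithm with factor $o\big((n/\log n)^{k/2}\big)$ exists. Take $L=\lceil2^{\beta m}\rceil$ for a small constant $\beta>0$. Then $L=\Theta(n/\log n)$, so the algorithm separates the two cases for large $m$. It does so in time $2^{O(\beta m)}$, which contradicts Gap-ETH when $\beta$ is small enough. $\square$

## 5 Discussion and open problems

• We do not obtain polynomial hardness for $k=3$. The permutation test uses three of the four arguments of the form in Lemma 2.4. The remaining argument, $w$, keeps the assignment independent of the challenge, and we do not know how to dispense with it.

• The constant $c$ in Theorem 2.5 is small, and it depends on the gap in Gap-ETH. The apparent difficulty of refuting random systems with fewer than $n^{k/2}$ equations suggests that the exponent for odd $k$ is at least $\frac k4-\frac12$. It would be interesting to derive this from a worst-case assumption.

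• All our reductions are deterministic, so the deterministic form of Gap-ETH suffices to exclude deterministic algorithms. We do not know whether Theorem 2.5 follows from the Exponential Time Hypothesis alone, or from $\mathrm P\ne\mathrm{NP}$.
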